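# Realizable transfer functions of 3D linear magneto-quasistatic field problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the closure of the set of transfer functions of linear magneto-quasistatic devices in three dimensions. The windings and the finite conductivity are fixed, and the conductor may take any shape inside a given Lipschitz domain $D$. Magnetic material of arbitrarily large permeability may be placed in a given connected open set $F\supseteq D$ which avoids the windings. We prove that a matrix function is a limit of admittances of such devices if and only if it is a Stieltjes function which, on the positive real axis, lies between two admittances: that of an ideal core filling $F$ and that of a solid conductor filling $D$. The result holds for any number of ports. The approximation is possible in the $\mathcal H_\infty$-norm exactly when the value at zero matches the winding resistance. We derive consequences for model reduction and imaging. For one winding not linked with $F$, we obtain a formula for the supremum of the eddy current loss.

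## 1 Introduction

Low-frequency electromagnetic devices enter circuit simulation through their admittance matrices. Kerler-Back and Stykel [11] showed that the finite element model of a 3D magneto-quasistatic (MQS) device is a passive symmetric system with real non-positive eigenvalues, and that balanced truncation retains this structure. The converse question underlies both model reduction and design: which systems with this structure come from a device that fits into a given space and is made of a given metal?

In this paper, we answer this question, up to closure, for linear isotropic media whose permeability is not bounded above. The admittance $Y$ of every device is a Stieltjes function and satisfies
$$
Y_F(s)\le Y(s)\le Y_D(s),\qquad s>0 .
$$
Here $Y_D$ belongs to a solid block filling the region $D$ available for the conductor, and $Y_F$ to an ideal core filling the connected region $F\supseteq D$ available for magnetic material. We show that there is no further restriction. Thus two field problems determine what all designs can achieve, simultaneously at all frequencies and ports, and the closure of the set of admittances is convex. Our approximating devices have increasing permeability and decreasing feature size. We give no rates, and we do not treat bounded permeability.

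For lumped networks with ideal transformers, the realization problem is classical [4]. Camar-Eddine and Seppecher determined the closures of the static diffusion and elasticity functionals [5, 6]. Milton and Seppecher synthesized electromagnetic responses at one frequency [12], and elastodynamic networks were characterized at all frequencies in [10]. Recently, sparse linear systems have been encoded in Maxwell cavities [3]. In these constructions, the material constants or element values are chosen freely, whereas we fix the conductivity and the volume it may occupy. For prescribed materials and volume, there is an extensive theory of outer bounds on electromagnetic responses [7]. Monotonicity of the MQS transfer function on the real axis is also known and is used for imaging [15]. To our knowledge, its sufficiency has not been established.

The proof has two parts. First, we show that an inequality between transfer functions is always explained by a single linear map which increases neither the dissipation nor the magnetic energy. For one port and without side conditions, this is, after dualization, Ameur's theorem on Hilbert couples [2], which sharpens a result of Sedaev [14]. We need a matrix version with an extension property. It reduces the problem to Galerkin projections of the solid block with added inductance. Second, we build these projections physically. We drill a lattice of channels into the block and thread it with magnetic filaments, which act on the edge variables of the finite integration technique [16]. The use of thin fibers to create nonlocal energies follows [5, 6], and the coupling of fibers imitates the multiwinding transformers of [4].

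## 2 Model Problem

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain. As in [11], we consider
$$
\begin{aligned}
\sigma\,\partial_t\mathbf A+\nabla\times\mu^{-1}\nabla\times\mathbf A&=\chi\,\iota &&\text{in }\Omega,\\
\mathbf A\times n_o&=0&&\text{on }\partial\Omega,\\
\int_\Omega\chi^T\partial_t\mathbf A\,\mathrm d\xi+R\,\iota&=u .
\end{aligned}\tag{1}
$$
The input is the voltage $u\in\mathbb R^m$ and the output is the current $\iota\in\mathbb R^m$. The following data are fixed throughout.

- The resistance matrix $R$ is symmetric and positive definite, and $\sigma_1,\mu_0>0$ are constants.
- The columns of the winding function $\chi$ are linearly independent, and $\chi=\nabla\times\gamma$, where the columns of $\gamma$ lie in $H(\mathrm{curl},\Omega)$.
- $F\subset\Omega$ is a connected open set on which $\chi=0$.
- $D\subseteq F$ is a nonempty Lipschitz domain with $\overline D\subset\Omega$.

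A *device* consists of an open set $\Omega_1\subseteq D$ and a permeability $\mu\in L^\infty(\Omega)$ with $\mu\ge\mu_0$ in $F$ and $\mu=\mu_0$ outside $F$. Its conductivity is $\sigma_1$ in $\Omega_1$ and zero elsewhere. We call a device *simple* if $\Omega_1$ is the interior of a finite union of boxes, and $\mu$ equals one constant on a set disjoint from $\Omega_1$ and $\mu_0$ elsewhere. A simple device is thus made of the given metal, one insulating ferrite and air.

### 2.1 Magnetic Field Formulation

We work with the magnetic field $\mathbf h=\mu^{-1}\nabla\times\mathbf A$, which requires no gauge, see [1]. It belongs to the closed subspace
$$
\mathcal X(\Omega_1)=\{\mathbf h\in H(\mathrm{curl},\Omega):\ \nabla\times\mathbf h=\chi\iota\text{ a.e. in }\Omega\setminus\Omega_1\text{ for some }\iota\in\mathbb R^m\}.
$$
The vector $\iota=:P\mathbf h$ is unique and depends continuously on $\mathbf h$. Put $\mathcal X=\mathcal X(D)$ and
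$$
r(\mathbf h,\mathbf g)=(P\mathbf h)^TRP\mathbf g+\frac1{\sigma_1}\int_D(\nabla\times\mathbf h)\cdot(\nabla\times\mathbf g)\,\mathrm d\xi,
\qquad
l_\mu(\mathbf h,\mathbf g)=\int_\Omega\mu\,\mathbf h\cdot\mathbf g\,\mathrm d\xi .
$$
We write $l_0=l_{\mu_0}$ and abbreviate $r(\mathbf h,\mathbf h)$ to $r(\mathbf h)$. The form $r+l_\mu$ defines a norm on $\mathcal X$ equivalent to that of $H(\mathrm{curl},\Omega)$.

Green's formula gives $l_\mu(\mathbf h,\mathbf g)=\int_\Omega\mathbf A\cdot\nabla\times\mathbf g\,\mathrm d\xi$. Hence the Laplace transform of (1) with zero initial data yields
$$
r(\mathbf h,\mathbf g)+s\,l_\mu(\mathbf h,\mathbf g)=u^TP\mathbf g\qquad\text{for all }\mathbf g\in\mathcal X(\Omega_1).\tag{2}
$$
This equation is uniquely solvable for $s\in\mathbb C\setminus(-\infty,0]$. The *admittance* of the device is defined by $Y(s)u=P\mathbf h$.

## 3 Properties of the Admittance

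In this section, we describe the structure of (2), state the main result and prove a comparison theorem. Inequalities between symmetric matrices are understood in the sense of quadratic forms.

### 3.1 Relaxation Systems

A *relaxation system* $(\mathcal W,r,l,P)$ consists of a separable real Hilbert space, two bounded symmetric positive semidefinite forms whose sum is coercive, and a bounded linear map $P:\mathcal W\to\mathbb R^m$. Its transfer function is defined as in (2). For $s>0$, we have
$$
u^TY(s)u=\max_{w\in\mathcal W}\bigl\{2u^TPw-r(w)-s\,l(w)\bigr\}.\tag{3}
$$
The spectral theorem, applied to $r$ in the inner product $r+l$, gives
$$
Y(s)=\int_{[0,1]}\frac{\mathrm d\Sigma(t)}{t+s(1-t)}\tag{4}
$$
with a finite positive semidefinite real matrix measure $\Sigma$. The functions (4) are the *Stieltjes functions*, and we denote their set by $\mathcal S$.

Conversely, every $Y\in\mathcal S$ has a realization. Write $\mathrm d\Sigma=\Theta^2\mathrm d\tau$ with $\tau=\operatorname{tr}\Sigma$ and $\Theta\ge0$. Then take $\mathcal W=L^2(\tau;\mathbb R^m)$ and
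$$
r(w)=\int t|w|^2\mathrm d\tau,\qquad l(w)=\int(1-t)|w|^2\mathrm d\tau,\qquad Pw=\int\Theta w\,\mathrm d\tau .
$$
Unless stated otherwise, limits in $\mathcal S$ are pointwise on $(0,\infty)$. We write $Y(0)=\lim_{s\downarrow0}Y(s)$.

**Lemma 1.** *The set $\{Y\in\mathcal S: Y(1)\le R^{-1}\}$ is compact and metrizable. Convergence in this set is locally uniform on $\mathbb C\setminus(-\infty,0]$. For $Y\in\mathcal S$ with finite $Y(0)$ and $\operatorname{Re}s\ge0$, we have*
$$
\|Y(s)\|\le\sqrt2\,\operatorname{tr}Y(|s|),\qquad \|Y(0)-Y(s)\|\le\sqrt2\,\operatorname{tr}\bigl(Y(0)-Y(|s|)\bigr).\tag{5}
$$

*Proof.* Since $Y(1)=\Sigma([0,1])$, the corresponding measures form a compact metrizable set in the weak* topology. The derivatives of $Y$ at $s=1$ determine the moments of $\Sigma$. Thus $\Sigma\mapsto Y$ is a continuous injection, and hence a homeomorphism onto its image. Joint continuity of the kernel in (4) gives locally uniform convergence. Both estimates follow from $\sqrt2\,|t+s(1-t)|\ge t+|s|(1-t)$. ∎

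We shall repeatedly use a standard argument from $\Gamma$-convergence. Consider a system on a closed subspace of $\mathcal X$, with $r$ and $P$ as in Section 2.1 and $l\ge l_0$. Its *energy* at $s>0$ is $r+sl$, extended by $+\infty$ outside the subspace.

**Lemma 2.** *Let $q_k$ and $q$ be the energies of such systems at some $s>0$, and let $Y_k$ and $Y$ be their transfer functions. Assume that*

*(a) if $\mathbf h_k\rightharpoonup\mathbf h$ along a subsequence with bounded energies, then $q(\mathbf h)\le\liminf q_k(\mathbf h_k)$;*

*(b) for all $\mathbf h$ in a dense subset of the limit space, there are $\mathbf h_k\to\mathbf h$ with $q_k(\mathbf h_k)\to q(\mathbf h)$.*

*Then $Y_k(s)\to Y(s)$.*

*Proof.* The maximizers in (3) have bounded energies and bounded norms, because $q_k\ge r+sl_0$. Therefore (a) gives $\limsup u^TY_k(s)u\le u^TY(s)u$. Condition (b) gives the opposite bound for the lower limit. ∎

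### 3.2 Monotonicity

Let $Y_D$ be the transfer function of $(\mathcal X,r,l_0,P)$, which describes the solid nonmagnetic block. Let $Y_F$ be the transfer function of its restriction to
$$
\mathcal N=\{\mathbf h\in\mathcal X:\ \mathbf h=0\text{ in }F\},
$$
which describes an infinitely permeable core filling $F$.

For every device, we have $\mathcal N\subset\mathcal X(\Omega_1)\subset\mathcal X$ and $l_\mu\ge l_0$, with equality on $\mathcal N$. Hence (3) implies
$$
Y_F(s)\le Y(s)\le Y_D(s)\qquad\text{for all }s>0.\tag{6}
$$
Moreover, $Y_D\le R^{-1}$, and testing (3) with $\gamma R^{-1}u$ shows that every device has $Y(0)=R^{-1}$. Our main result is the converse of (6).

**Theorem 1.** *Under the assumptions of Section 2, the following are equivalent for a function $Y:(0,\infty)\to\mathbb R^{m\times m}$.*

1. *$Y$ is a limit of admittances of devices.*
2. *$Y$ is a limit of admittances of simple devices.*
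3. *$Y\in\mathcal S$ and (6) holds.*

*The convergence is then uniform on $\{\operatorname{Re}s\ge0,\ |s|\ge\varepsilon\}$ for every $\varepsilon>0$. It holds in the $\mathcal H_\infty$-norm if and only if $Y(0)=R^{-1}$.*

The proof is completed in Section 5. The theorem cannot be obtained by connecting a passive element in series with the block. For example, let $m=1$ and $Y_F=0$. The reciprocal $Y$ of any tangent to the concave function $1/Y_D$ satisfies statement 3. But $1/Y-1/Y_D$ has a positive zero, so it is not positive real unless it vanishes identically.

### 3.3 Comparison

Next, we turn an inequality between transfer functions into a map between state spaces which does not depend on the frequency.

**Theorem 2.** *Let $(\mathcal W',r',l',P')$ and $(\mathcal W,r,l,P)$ be relaxation systems with $\dim\mathcal W'<\infty$ and $Y'(s)\le Y(s)$ for all $s>0$. Let $\mathcal M$ be a common subspace, possibly zero, on which $P=P'$ and $l=l'$. Assume that*
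$$
r(n,w)=(Pn)^TRPw,\qquad r'(n,v)=(P'n)^TRP'v\tag{7}
$$
*for all $n\in\mathcal M$, $w\in\mathcal W$ and $v\in\mathcal W'$. Then there is a linear map $T:\mathcal W'\to\mathcal W$, equal to the identity on $\mathcal M$, such that*
$$
PT=P',\qquad r(Tv)\le r'(v),\qquad l(Tv)\le l'(v)\qquad\text{for all }v\in\mathcal W'.
$$

*Proof.* First, fix $s>0$ and $v\in\mathcal W'$. We construct $w\in\mathcal W$ such that $(r+sl)(w)\le(r'+sl')(v)$ and
$$
Pw=P'v,\qquad l(w,n)=l'(v,n)\quad\text{for all }n\in\mathcal M.\tag{8}
$$
Use $r+sl$ and $r'+sl'$ as inner products. They agree on $\mathcal M$, and $Y(s)=PP^*$, $Y'(s)=P'P'^*$. Let $P_\perp$ and $P'_\perp$ be the restrictions of $P$ and $P'$ to the orthogonal complements of $\mathcal M$. Then
$$
P_\perp P_\perp^*-P'_\perp (P'_\perp)^*=Y(s)-Y'(s)\ge0 .
$$
By Douglas' lemma [8], this inequality implies $P'_\perp=P_\perp C$ for a contraction $C$. Decompose $v=v_0+v_\perp$ with $v_0\in\mathcal M$, and put $w=v_0+Cv_\perp$. Then the norm inequality holds, $Pw=P'v$, and $(r+sl)(w,n)=(r'+sl')(v,n)$ for $n\in\mathcal M$. The $r$-terms agree by (7), which proves (8).

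Now write $\mathcal W'=\mathcal M\oplus\mathbb R^p$. Let $\mathcal T$ be the closed affine set of linear maps $T$ which are the identity on $\mathcal M$ and for which $w=Tv$ satisfies (8) for all $v$. For $T\in\mathcal T$, the forms
$$
\Delta_r(T)=r(T\cdot,T\cdot)-r',\qquad\Delta_l(T)=l(T\cdot,T\cdot)-l'
$$
vanish when one argument lies in $\mathcal M$. We regard them as symmetric $p\times p$ matrices.

Any two positive definite matrices can be written as $X_1=\sum_k v_kv_k^T$ and $X_2=\sum_k s_kv_kv_k^T$ with a basis $v_1,\dots,v_p$ and $s_k>0$. Define $Tv_k$ by the first step with $s=s_k$. This gives $T\in\mathcal T$ with
$$
\operatorname{tr}\bigl(X_1\Delta_r(T)\bigr)+\operatorname{tr}\bigl(X_2\Delta_l(T)\bigr)\le0.\tag{9}
$$

Finally, consider the nonempty convex set
$$
\mathcal K=\{(S_1,S_2):\ S_1\ge\Delta_r(T),\ S_2\ge\Delta_l(T)\text{ for some }T\in\mathcal T\}.
$$
It is closed, since $r+l$ is coercive and both forms are weakly lower semicontinuous. We have to show that $(0,0)\in\mathcal K$. Otherwise, there are symmetric $X_1,X_2$ with $\operatorname{tr}(X_1S_1+X_2S_2)\ge1$ on $\mathcal K$. They are positive semidefinite, because $\mathcal K$ is invariant under adding positive semidefinite pairs. Since $S_1$ and $S_2$ are bounded below on $\mathcal K$, the trace remains at least $1/2$ when $X_i$ is replaced by $X_i+\varepsilon I$ with small $\varepsilon>0$. This contradicts (9). ∎

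## 4 Reduction to Projected Models

Our goal is now to express the functions satisfying (6) through fields of the solid block. Let $T:\mathbb R^p\to\mathcal X$ be linear with $Tx\in\mathcal N$ only for $x=0$, and let $E\in\mathbb R^{p\times p}$ be positive semidefinite. The *projected model* $(T,E)$ is the system on $\operatorname{im}(T)+\mathcal N$ with the given $r$ and $P$ and with
$$
l(Tx+\mathbf n)=l_0(Tx+\mathbf n)+x^TEx .
$$

**Theorem 3.** *Every $Y\in\mathcal S$ satisfying (6) is a limit of transfer functions of projected models.*

*Proof.* Let $\mathcal N_0=\mathcal N\cap\ker P$. Since $r(\mathbf n,\cdot)=0$ for $\mathbf n\in\mathcal N_0$, the orthogonal complement $\mathcal X_1$ of $\mathcal N_0$ with respect to $r+sl_0$ does not depend on $s>0$. Put $\mathcal M=\mathcal N\cap\mathcal X_1$, so that $\dim\mathcal M\le m$. The restrictions of the block to $\mathcal X_1$ and $\mathcal M$ have the transfer functions $Y_D$ and $Y_F$. The first identity in (7) holds because fields in $\mathcal N$ vanish in $D$.

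*Step 1: embedding the ideal core.* Let $(\mathcal W',r',l',P')$ realize $Y$. Using $Y\le R^{-1}$ in (3), taking $u=RP'v$ and letting $s\downarrow0$, we see that the form
$$
r'(v)-(P'v)^TRP'v\tag{10}
$$
is positive semidefinite. Since $Y_F\le Y$, Theorem 2 with zero common subspace gives a map $j:\mathcal M\to\mathcal W'$ with $P'j=P$ which increases neither form. As $r(\mathbf n)=(P\mathbf n)^TRP\mathbf n$ on $\mathcal M$, the form (10) vanishes on $j\mathcal M$. By the Cauchy–Schwarz inequality, the second identity in (7) holds for $n\in j\mathcal M$.

Add to $\mathcal W'$ an orthogonal summand $\mathbb R^m$ on which $r'=0$, $P'=0$ and $l'$ is Euclidean. This leaves $Y$ unchanged. Give $j\mathbf n$ a component in this summand, linear in $\mathbf n$, of squared length $l_0(\mathbf n)-l'(j\mathbf n)$. Then $j$ preserves both forms, and we identify $\mathcal M$ with its image.

By (3), the transfer functions of the restrictions to increasing finite-dimensional subspaces which contain $\mathcal M$ and have dense union increase to $Y$. We may therefore assume that $\mathcal W'=\mathcal M\oplus\mathbb R^p$.

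*Step 2: mapping into the block.* Since $Y\le Y_D$, Theorem 2 gives $T:\mathcal W'\to\mathcal X_1$. The forms $r'-r(T\cdot,T\cdot)$ and $l'-l_0(T\cdot,T\cdot)$ are positive semidefinite and vanish on $\mathcal M$. They are therefore given by $p\times p$ matrices $E_r,E_l\ge0$. Adding $\mathcal N_0$ does not change the maximum in (3), so
$$
u^TY(s)u=\max_{x\in\mathbb R^p,\ \mathbf n\in\mathcal N}\bigl\{2u^TP(Tx+\mathbf n)-(r+sl_0)(Tx+\mathbf n)-x^T(E_r+sE_l)x\bigr\}.\tag{11}
$$

*Step 3: producing the extra resistance.* Choose nonzero $\phi_1,\dots,\phi_p\in C_c^\infty(D)$ with disjoint supports. Let $\mathbf g_{k,i}$ be the field $k^{-1}\sin(k\xi_1)\phi_i\,e_2$, rescaled so that $r(\mathbf g_{k,i})=1$. As $k\to\infty$, these fields tend to zero weakly in $\mathcal X$ and strongly in $L^2$. They lie in $\ker P$ and are orthogonal to $\mathcal N$ for both forms. For $\delta>0$, put
$$
T_kx=Tx+\sum_i\bigl((E_r+\delta I)^{1/2}x\bigr)_i\,\mathbf g_{k,i}.
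$$
Then $PT_k=PT$ on $\mathbb R^p$ and, for fixed $s$ and uniformly in $x$ and $\mathbf n$,
$$
(r+sl_0)(T_kx+\mathbf n)=(r+sl_0)(Tx+\mathbf n)+x^TE_rx+(\delta+o(1))|x|^2 .
$$
In particular, for large $k$ we have $T_kx\in\mathcal N$ only if $x=0$. Thus $(T_k,E_l)$ is a projected model. Letting $k\to\infty$ and then $\delta\downarrow0$, we recover (11). ∎

## 5 Construction of the Devices

Let $\mathcal C$ be the closure of the set of admittances of simple devices. In this section, we show that $\mathcal C$ contains the transfer function of every projected model.

Fix a conductor $\Omega_1\subseteq D$ which is the interior of a finite union of boxes, and a connected open set $U\subset F\setminus\overline{\Omega}_1$. Fix finitely many disjoint closed cubes in $U$, called *terminals*, and assume that they do not cover $U\cap D$. Let $\mathcal X^\circ(\Omega_1)$ consist of the fields in $\mathcal X(\Omega_1)$ which vanish on all terminals.

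In $U$, such a field is locally the gradient of an $H^1$-function which is constant on each terminal. Its integral along a closed path, or along a path between centers of terminals, is therefore well defined, for instance by mollification. This integral is a bounded linear functional and is invariant under homotopy in $U$. For piecewise smooth paths $\Gamma_1,\dots,\Gamma_q$ in $U$ between centers of terminals, possibly with equal end points, we put
$$
a_i(\mathbf h)=\int_{\Gamma_i}\mathbf h\cdot\mathrm d\xi,\qquad a=[a_1,\dots,a_q]^T .
$$

**Lemma 3.** *For $w_1,\dots,w_q>0$, the transfer function of $\bigl(\mathcal X^\circ(\Omega_1),\,r,\,l_0+\sum_i w_ia_i^2,\,P\bigr)$ belongs to $\mathcal C$.*

*Proof.* By general position in three dimensions, we may deform the paths as follows. Apart from an initial and a final piece inside a terminal, they are disjoint smooth simple arcs which avoid the terminals and are straight and normal to a face near both ends. Let $L_i$ be the length of the $i$-th arc. Choose disjoint tubes $V_i\subset U$ around the arcs with coordinates $(t,y)\in(0,L_i)\times\{|y|<\varrho\}$, where $t$ is arc length. The end discs lie in faces of terminals, and the metric is Euclidean up to a factor $1+O(|y|)$.

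Set $\mu=\mu_0+\varepsilon^{-2}$ on the terminals and on the filaments $\{|y|<\varepsilon_i\}$, where $\pi\varepsilon_i^2=\varepsilon^2w_iL_i$. Set $\mu=\mu_0$ elsewhere. This is a simple device, and we verify the conditions of Lemma 2 as $\varepsilon\to0$.

For (a), let $\mathbf h_\varepsilon\rightharpoonup\mathbf h$ have bounded energies. The $L^2$-norm of $\mathbf h_\varepsilon$ on the terminals is $O(\varepsilon)$, so $\mathbf h\in\mathcal X^\circ(\Omega_1)$. Continue a potential $\psi$ of $\mathbf h_\varepsilon$ from the initial terminal through $V_i$ to the final terminal. The difference of its means over these terminals is a bounded linear functional of $\mathbf h_\varepsilon$ and thus tends to $a_i(\mathbf h)$.

For a terminal $Q$, the trace embedding $H^1(Q)\to L^4(\partial Q)$ shows that the mean of $\psi$ over a disc of radius $\varepsilon_i$ in $\partial Q$ differs from its mean over $Q$ by at most
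$$
C\varepsilon^{-1/2}\|\mathbf h_\varepsilon\|_{L^2(Q)}=O(\varepsilon^{1/2}).
$$
Hence the difference $\alpha_\varepsilon$ of the means over the two ends of the filament also tends to $a_i(\mathbf h)$. The Cauchy–Schwarz inequality gives
$$
\varepsilon^{-2}\int_{|y|<\varepsilon_i}|\mathbf h_\varepsilon|^2\,\mathrm d\xi\ge(1-O(\varepsilon))\,w_i\alpha_\varepsilon^2 .
$$
Together with weak lower semicontinuity of $r+sl_0$, this proves (a).

For (b), let $\mathbf h\in\mathcal X^\circ(\Omega_1)$. In $V_i$, write $\mathbf h=\nabla\bigl(a_i(\mathbf h)t/L_i+\varphi\bigr)$, where $\varphi$ vanishes on both end discs. For a cutoff $\theta(y)$ equal to one near zero, we have $\theta\varphi\in H_0^1(V_i)$. A smooth curve in $\mathbb R^3$ has zero $H^1$-capacity, so $\theta\varphi$ can be approximated by functions $\varphi'\in C_c^\infty(V_i\setminus\{y=0\})$.

Subtracting $\nabla(\theta\varphi-\varphi')$ changes $\mathbf h$ arbitrarily little in $\mathcal X^\circ(\Omega_1)$ and leaves $a(\mathbf h)$ unchanged. The new field equals $a_i(\mathbf h)\nabla t/L_i$ near the arc. For such fields, the filament term tends to $w_ia_i(\mathbf h)^2$, so constant sequences satisfy (b). ∎

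A filament has only two ends, and Lemma 3 gives only diagonal weights. Arbitrary weights are obtained by letting the filaments interact through small conducting rings.

**Lemma 4.** *For every positive semidefinite $W\in\mathbb R^{q\times q}$, the transfer function of $\bigl(\mathcal X^\circ(\Omega_1),\,r,\,l_0+a^TWa,\,P\bigr)$ belongs to $\mathcal C$.*

*Proof.* By continuity, we may assume that $W=\sum_k w_kz_kz_k^T$ with $w_k>0$ and $z_k\in\mathbb Z^q$. Choose an open ball $B$ whose closure lies in $U\cap D$ and misses the paths and terminals. In disjoint balls inside $B$, place $q$ rectangular conducting rings. Let $\Omega_1'$ be the enlarged conductor.

Let $c_i(\mathbf h)$ be the current in ring $i$, that is, the circulation along a small loop linking it. There are fields $\mathbf g_i\in\mathcal X^\circ(\Omega_1')$ supported in $B$ with $c_j(\mathbf g_i)=\delta_{ij}$. Indeed, for a horizontal ring take $\alpha(\xi_1,\xi_2)\beta(\xi_3)e_3$. Here $\alpha$ passes from one in the hole to zero outside the ring, and $\beta$ has integral one and is supported within the height of the ring.

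The complement of the closed rings in $U$ is connected. By inserting loops around the rings, we obtain for every $N\in\mathbb N$ paths with the integrals $a_i-Nc_i$ and closed paths with the integrals $Nz_k^Tc$. By Lemma 3, $\mathcal C$ contains the transfer function of the system on $\mathcal X^\circ(\Omega_1')$ with
$$
l_N=l_0+N|a-Nc|^2+(Nc)^TW(Nc).
$$

Let $N\to\infty$. If $\mathbf h_N\rightharpoonup\mathbf h$ with bounded energies, then $Nc(\mathbf h_N)\to a(\mathbf h)$ and $c(\mathbf h)=0$. Conversely, if $c(\mathbf h)=0$, then the fields $\mathbf h_N=\mathbf h+N^{-1}\sum_i a_i(\mathbf h)\mathbf g_i$ tend to $\mathbf h$ and satisfy $a(\mathbf h_N)=Nc(\mathbf h_N)=a(\mathbf h)$. By Lemma 2, the transfer function for $l_0+a^TWa$ on $\mathcal X^\circ(\Omega_1')\cap\ker c$ belongs to $\mathcal C$.

This space lies between $\mathcal X^\circ(\Omega_1)$ and $\mathcal X^\circ(\Omega_1\cup B)$. As $B$ shrinks to its center, the latter spaces decrease to $\mathcal X^\circ(\Omega_1)$. A second application of Lemma 2 proves the claim. ∎

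It remains to choose the conductor, terminals and paths so that the functionals $a_i$ determine the field in $F$ in the limit, while the drilling costs asymptotically no conductivity.

**Theorem 4.** *The transfer function of every projected model $(T,E)$ belongs to $\mathcal C$.*

*Proof. Step 1: smooth fields.* The fields which are smooth in $F$, and whose eddy current $\mathbf J=\nabla\times\mathbf h-\chi P\mathbf h$ has compact support in $D$, are dense in $\mathcal X$. Indeed, the zero extension of $\mathbf J$ is divergence-free in $\mathbb R^3$. Since $D$ is Lipschitz, $\mathbf J$ is an $L^2$-limit of divergence-free fields in $C_c^\infty(D)^3$, see [9, Chap. I, Theorem 2.8]. Adding the Biot–Savart field of the difference makes $\mathbf J$ smooth and compactly supported.

Then write $\mathbf h=\mathbf h_0+\nabla\psi$ with $\psi\in H^1_0(\Omega)$ and $\nabla\cdot\mathbf h_0=0$. In $F$ we have $-\Delta\mathbf h_0=\nabla\times\mathbf J$, so $\mathbf h_0$ is smooth there. Finally, approximate $\psi$ by smooth functions.

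*Step 2: the lattice.* Choose increasing connected compact sets $K_k\subset F$ whose interiors exhaust $F$ and contain a fixed ball in $D$. Fix $k$. For small $d>0$, put $\eta=d^{1/3}$ and consider the cubic lattice with vertices $d\mathbb Z^3$. The *channels* consist of the points at which at least two coordinates are within $\eta d$ of $d\mathbb Z$. We make the following choices.

- $\Omega_1$ is the interior of the union of the closed cells contained in $D$, with the channels removed.
- The paths are the edges of the closed cells which meet $K_k$.
- The terminals are the cubes of side $\eta d$ centered at the end points of these edges.
- $U$ is the open $\eta d$-neighborhood of these edges in the maximum norm.

For small $d$, the assumptions at the beginning of this section hold.

By Step 1, choose $T'$ with $\|T'-T\|<1/k$ whose columns have the properties stated there. Let $\zeta\in C_c^\infty(F)$ equal one near $K_k$ and near the supports of their eddy currents. Let $f$ be the continuous piecewise linear function with $f(0)=0$ which has slope zero within $\eta d$ of $d\mathbb Z$ and slope $(1-2\eta)^{-1}$ elsewhere. Then $|f(t)-t|\le\eta d$. Define
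$$
\Phi(\xi)=\xi+\zeta(\xi)\bigl([f(\xi_1),f(\xi_2),f(\xi_3)]^T-\xi\bigr).
$$
As $d\to0$, the maps $\Phi$ are uniformly Lipschitz and tend uniformly to the identity, and their Jacobians $\Phi'$ tend to $I$ in measure. They equal the identity outside $\operatorname{supp}\zeta$ and, for small $d$, map this set into a fixed compact subset of $F$.

For a column $\mathbf h$ of $T'$, the pullback satisfies
$$
\Phi^*\mathbf h=(\Phi')^T(\mathbf h\circ\Phi),\qquad
\nabla\times\Phi^*\mathbf h=\operatorname{adj}(\Phi')\,\bigl((\nabla\times\mathbf h)\circ\Phi\bigr).
$$
Hence $\Phi^*\mathbf h\to\mathbf h$ in $H(\mathrm{curl},\Omega)$. In the interior of $\{\zeta=1\}$, the matrix $\Phi'$ vanishes on the terminals. It has rank at most one in the channels, so its adjugate vanishes there. Thus $\Phi^*\mathbf h\in\mathcal X^\circ(\Omega_1)$ for small $d$.

Choosing $d=d_k<1/k$ small enough, we obtain spaces $\mathcal X_k^\circ$, edge functionals $a^{(k)}$ and maps $T_k:\mathbb R^p\to\mathcal X_k^\circ$ with $T_k\to T$. Note that $\mathcal N\subset\mathcal X_k^\circ\cap\ker a^{(k)}$.

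*Step 3: the edge values determine the limit.* We claim that
$$
\mathbf v_k\in\mathcal X_k^\circ,\quad a^{(k)}(\mathbf v_k)=0,\quad\mathbf v_k\rightharpoonup\mathbf v\quad\Longrightarrow\quad\mathbf v\in\mathcal N,\tag{12}
$$
also along subsequences. Fix $\phi\in C_c^\infty(F)$ and take $k$ so large that $\operatorname{supp}\phi\subset K_k$. Let $b$ be the indicator function of $\{t:\operatorname{dist}(t,d\mathbb Z)\le\eta d/2\}$.

Consider a box of length $d$ and cross-section $(\eta d)^2$ around one of the chosen edges in direction $e_1$. In this box, $\mathbf v_k$ has a potential with the same constant value on both end faces. Hence $\mathbf v_k\cdot e_1$ has mean zero there. Every such lattice box meeting $\operatorname{supp}\phi$ belongs to a chosen edge. Subtracting a value of $\phi$ on each box gives
$$
\Bigl|\eta^{-2}\int b(\xi_2)b(\xi_3)\,\phi\,\mathbf v_k\cdot e_1\,\mathrm d\xi\Bigr|\le C_\phi\,d\,\eta^{-2}\|\mathbf v_k\|_{L^2}.
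$$

Next, put $g(t)=\int_0^t(1-b/\eta)$, so that $|g|\le d$, and let
$$
\mathbf G=[\,0,\ -\eta^{-1}b(\xi_2)g(\xi_3),\ g(\xi_2)\,]^T .
$$
Then $|\mathbf G|\le2d/\eta$ and $\nabla\times\mathbf G=\bigl(1-\eta^{-2}b(\xi_2)b(\xi_3)\bigr)e_1$. Combining the previous estimate with
$$
\int\phi\,\mathbf v_k\cdot\nabla\times\mathbf G\,\mathrm d\xi=\int\nabla\times(\phi\,\mathbf v_k)\cdot\mathbf G\,\mathrm d\xi,
$$
we get
$$
\Bigl|\int\phi\,\mathbf v_k\cdot e_1\,\mathrm d\xi\Bigr|\le C_\phi\,d_k^{1/3}\|\mathbf v_k\|_{H(\mathrm{curl},\Omega)}\to0 .
$$
The other components are treated alike. Thus $\mathbf v=0$ in $F$, which is (12).

*Step 4: passage to the limit.* The matrix $A_k=a^{(k)}T_k$ has full column rank for large $k$. Otherwise, (12) would give a unit vector $x$ with $Tx\in\mathcal N$. Choose $W_k\ge0$ with $A_k^TW_kA_k=E$, and let $\Pi_k$ be the orthogonal projector onto $\operatorname{im}(A_k)^\perp$. Apply Lemma 4 with $W=W_k+t\Pi_k$ and let $t\to\infty$. By Lemma 2, $\mathcal C$ contains the transfer function of the system with
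$$
l(T_kx+\mathbf v)=l_0(T_kx+\mathbf v)+x^TEx,\qquad x\in\mathbb R^p,\quad\mathbf v\in\mathcal X_k^\circ\cap\ker a^{(k)} .
$$

We apply Lemma 2 once more as $k\to\infty$. If $T_kx_k+\mathbf v_k$ is bounded, then so is $x_k$. Otherwise, division by $|x_k|$ and (12) would again give a unit vector with $Tx\in\mathcal N$. Along a subsequence, we thus have $x_k\to x$ and $\mathbf v_k\rightharpoonup\mathbf n\in\mathcal N$, and (a) follows by lower semicontinuity. The fields $T_kx+\mathbf n$ give (b). The limit system is the projected model $(T,E)$. ∎

*Proof of Theorem 1.* Statement 2 trivially implies statement 1, and statement 1 implies statement 3 by Lemma 1 and (6). Statement 3 implies statement 2 by Theorems 3 and 4.

Let admittances $Y_k$ converge to $Y$. Since $l_0$ is definite, the measure of $Y_D$ has no mass at $t=1$, and therefore $Y_D(s)\to0$ as $s\to\infty$. By the first estimate in (5), the functions $Y_k$ and $Y$ are uniformly small for large $|s|$ in the right half-plane. Together with Lemma 1, this gives uniform convergence for $|s|\ge\varepsilon$.

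The condition $Y(0)=R^{-1}$ is necessary for convergence in $\mathcal H_\infty$, since $Y_k(0)=R^{-1}$. If it holds, choose $\varepsilon$ such that $\operatorname{tr}(R^{-1}-Y(\varepsilon))$ is small. The same is then true for $Y_k$ with large $k$, and the second estimate in (5) controls the region $|s|\le\varepsilon$. ∎

## 6 Applications

### 6.1 Reduced-Order Models

Suppose that every winding has nonzero flux through a disc in $\Omega$ which misses the other windings and whose boundary lies in $F$. Then Stokes' theorem gives $P\mathcal N=\{0\}$, so that $Y_F=0$. This is the case for the coil-tube model in [11] if magnetic material is allowed everywhere outside the coil.

**Corollary 1.** *Assume that $Y_F=0$.*

1. *If a relaxation system has its transfer function in $\mathcal C$, then so does its restriction to any closed subspace.*
2. *Let $Y(s)=B^T(sI+\Lambda)^{-1}B$ with $\Lambda=\Lambda^T>0$ and $Y(0)=R^{-1}$. For all large $\tau$, the function $Y(\tau s)$ is an $\mathcal H_\infty$-limit of admittances of simple devices.*
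3. *Let $m=1$, and let $\lambda_1>\dots>\lambda_p>0$ have sum $1/(2R)$. Then $(\lambda_1,\dots,\lambda_p,0,\dots)$ is a uniform limit of sequences of Hankel singular values of simple devices.*

*Proof.* By (3), a restriction decreases the transfer function, which proves the first statement. For the second, note that $Y(\tau s)\le R^{-1}/(1+\tau s/\|\Lambda\|)$. Testing (3) with the fields $\gamma\iota$ gives $Y_D(s)\ge R^{-1}/(1+Cs)$ for some $C$. Thus Theorem 1 applies for large $\tau$.

For the third statement, take $B=[1,\dots,1]^T$ and the positive definite Cauchy matrix $\Lambda_{ij}=1/(\lambda_i+\lambda_j)$. Both Gramians equal $\operatorname{diag}(\lambda_i)$, and $Y(0)=2\sum_i\lambda_i$. Hankel singular values are invariant under time scaling and 1-Lipschitz in the $\mathcal H_\infty$-norm. ∎

The balanced truncation of [11] is such a restriction, with $r=A_rE_r^-A_r$, $l=-A_r$ and $P=C_r$ in the notation used there. For $Y_F=0$, it therefore maps rational members of $\mathcal C$ to members of $\mathcal C$. The third statement shows that the rapid decay of Hankel singular values observed in [11] cannot be uniform over all devices.

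### 6.2 Imaging

Let $Y$ be the admittance of an unknown object in $F$ with conductivity in $\{0,\sigma_1\}$ and permeability $\mu\ge\mu_0$. Then $Y\ge Y_F$ and $Y(0)=R^{-1}$. A monotonicity test, cf. [15], rejects the hypothesis that the conductor lies in $D$ when $Y(s)\le Y_D(s)$ fails for some $s>0$. By Theorem 1, whenever the test is passed, devices with their conductor in $D$ reproduce the data to any $\mathcal H_\infty$-accuracy. Without a bound on the permeability, no test which tolerates measurement errors can reject more.

### 6.3 Sharp Bounds at One Frequency

Let $m=1$, and assume that $F$ is not linked with the winding, in the sense that $Y_F\neq0$. This holds, for example, if $F$ lies in a closed ball in $\Omega$ which misses the winding. Then $1/Y_F(s)=R+sL_F$, where $L_F$ is the inductance with the ideal core. We write $Z=1/Y$ for impedances and put
$$
y_D(s)=\frac{R+sL_F-1/Y_D(s)}{s^2}.
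$$

**Corollary 2.** *Let $m=1$, $Y_F\ne0$ and $\omega>0$. The closure of the set of device impedances $Z(i\omega)$ consists of $R+i\omega L_F$ and the numbers*
$$
R+i\omega L_F+\frac{\omega^2}{\rho+i\omega\lambda},\qquad\text{where }(\rho+s\lambda)\,y_D(s)\ge1\text{ for all }s>0.\tag{13}
$$
*In particular, the eddy current resistance satisfies*
$$
\sup_{\text{devices}}\bigl(\operatorname{Re}Z(i\omega)-R\bigr)=\inf_{s>0}\ \frac{\omega}{2}\Bigl(\omega+\sqrt{\omega^2+s^2}\Bigr)\,y_D(s).\tag{14}
$$

*Proof.* By Lemma 1, the closure consists of the values $1/Y(i\omega)$ with $Y\in\mathcal C$. The reciprocals of nonzero scalar Stieltjes functions are exactly the nonzero complete Bernstein functions
$$
Z(s)=\alpha+\beta s+\int_{(0,\infty)}\frac{s}{s+t}\,\mathrm d\kappa(t)
$$
with $\alpha,\beta\ge0$ and a positive measure $\kappa$, see [13, Theorems 6.2 and 7.3]. For $Y\in\mathcal C$, the bounds $R\le Z\le R+sL_F$ give $\alpha=R$ and $\beta+\int t^{-1}\mathrm d\kappa\le L_F$. Hence
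$$
y(s):=\frac{R+sL_F-Z(s)}{s^2}=\frac{L_F-\beta-\int t^{-1}\mathrm d\kappa}{s}+\int\frac{\mathrm d\kappa(t)}{t(s+t)}
$$
belongs to $\mathcal S$, and $y\le y_D$. In particular, $y_D\in\mathcal S$. The case $y_D=0$ is trivial, so we assume $y_D>0$.

If $y\ne0$, take the state $w$ of a realization of $y$ at $i\omega$, normalized by $Pw=1$. Then $1/y(i\omega)=\rho+i\omega\lambda$ with $\rho=r(w,\overline w)$ and $\lambda=l(w,\overline w)$. Testing (3) with multiples of $\operatorname{Re}w$ gives $(\rho+s\lambda)y(s)\ge1$. Thus $Z(i\omega)$ has the form (13).

Conversely, the condition in (13) and $y_D\le L_F/s$ imply $\rho\ge0$ and $\lambda L_F\ge1$. Therefore
$$
Z(s)=R+sL_F-\frac{s^2}{\rho+s\lambda}=R+s\Bigl(L_F-\frac1\lambda\Bigr)+\frac{s\rho}{\lambda(\rho+s\lambda)}
$$
is a complete Bernstein function whose reciprocal satisfies (6). Theorem 1 proves the first claim.

For $p>0$, the condition $\operatorname{Re}Z(i\omega)-R\ge p$ places $(\rho,\lambda)$ in the ellipse $\rho^2+\omega^2\lambda^2\le\omega^2\rho/p$. The maximum of $\rho+s\lambda$ on this ellipse is $\omega(\omega+\sqrt{\omega^2+s^2})/(2p)$. This gives the inequality $\le$ in (14).

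The admissible pairs in (13) form a closed convex subset of the positive quadrant which is invariant under increasing either coordinate. If the ellipse misses this set, the two are strictly separated by a functional $\rho+s\lambda$ with $s>0$. Since $1/y_D$ is concave, its tangent at $s$ is admissible, so the minimum of this functional over the admissible set is $1/y_D(s)$. Hence $p>\frac\omega2(\omega+\sqrt{\omega^2+s^2})\,y_D(s)$, which gives the inequality $\ge$ in (14). ∎
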